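# Without Resets, a Per-Episode Temporal Logic Guarantee Can Be Feasible Yet Unattainable by Any Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural goal in constrained reinforcement learning is to satisfy a bounded temporal logic formula with probability at least $\alpha$ in every episode. We study this goal when the episodes are consecutive windows of one trajectory and the probability is unconditional. For every rational $\alpha\in(0,1)$, and every formula that can be satisfied or violated at will in consecutive episodes, we construct a finite, deterministic, strongly connected Markov decision process (MDP) in which some policy meets the guarantee but no randomized algorithm does. Full knowledge of the model and unlimited running time do not help. We also determine the computational power that is missing: an oracle suffices for this MDP exactly when it computes a consistent completion of Peano arithmetic, and it then suffices for every feasible rational instance. The obstruction to feasibility occurs only at the largest threshold that an MDP can sustain. For a known rational MDP this threshold is computable, and below it one can compute a feasible, nearly optimal finite-memory policy.

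## 1. Introduction

A robot that learns on the job has to keep doing the job. Lin, Yüksel, Yazıcıoğlu and Aksaray [19], following [1, 18], formalize this by cutting the robot's trajectory into windows of equal length. They require a bounded temporal logic (BTL) formula to hold in each window with a prescribed probability. Their algorithm switches between a task policy and a learner. It meets the requirement with high confidence, provided that the task policy reaches the threshold from every possible starting state. That proviso is stronger than feasibility, which leaves a basic question: if some policy meets the requirement, does some algorithm?

With a reset after each episode, the answer is yes, since one can repeat the solution of a finite linear program. Without resets, the requirement is a *distributional safety* constraint [4]. Deciding such constraints is at least as hard as the Positivity problem for linear recurrences [2]. The closest result on the policies they require is an example of Akshay, Chatterjee, Meggendorfer and Žikelić [3] that needs randomization and infinite memory, although its policy has a simple closed form. Undecidability is known for partially observable MDPs [20], for nested probabilistic specifications [7], and for integer linear-constraint loops [15] (see also [5]). Finite tile sets whose tilings are all noncomputable are classical [13].

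Our setting is fully observable and convex, which blocks the usual routes to a noncomputable solution. If the constraints force a unique sequence of distributions, that sequence is computable. Every nonempty, effectively closed convex subset of a finite-dimensional cube contains a computable point [17]. Infinite-dimensional convex sets need not [23], but a finite MDP passes only finitely many real numbers from one episode to the next.

We show that the answer is nevertheless no. Two real numbers can keep arbitrarily many past decisions open to later inspection by linear constraints. We use this to build one finite MDP in which every feasible policy must announce the output of every halting program on a fixed schedule (Theorem 1). We characterize the oracles that make this possible, and show that no algorithm succeeds even with small positive confidence (Theorem 2 and Corollary 2.1). Finally, we show that for a known model the difficulty disappears at every other threshold (Theorem 3).

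## 2. Preliminaries: Bounded Temporal Logic and Computability

Let $AP$ be a finite set of atomic propositions, and let $\phi$ be a BTL formula with time bound $T\ge1$, for example a formula of Time Window Temporal Logic [24]. A word of length $T+1$ over $2^{AP}$ is *successful* if it satisfies $\phi$, or one of the temporal relaxations of $\phi$ admitted in [19]. We use only the fact that $\phi$ specifies a finite set of successful words.

**Definition 1 (Algorithm).** An *algorithm* is a Turing machine with access to fair random bits that reads the observed states and rewards and, with probability one, outputs an action at every step. Its time and memory are unbounded, and its program may contain the whole MDP. An *$X$-algorithm* may also query an oracle $X\subseteq\mathbb N$.

Let $\psi_0(e)$ be the output of the $e$-th program on input $e$ if that program halts with output $0$ or $1$, and let $\psi_0(e)$ be undefined otherwise. No computable $g:\mathbb N\to\{0,1\}$ extends $\psi_0$, because an index $e$ of $1-g$ would give $\psi_0(e)\ne g(e)$.

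A *$\Pi^0_1$ class* is the set of infinite binary sequences that avoid a computably enumerable set of forbidden prefixes. By results of Scott, Solovay, and Jockusch and Soare (see [14] and [12, Chapter 2]), the following are equivalent:

- $X$ computes a total $\{0,1\}$-valued extension of $\psi_0$;
- $X$ computes a member of every nonempty $\Pi^0_1$ class;
- $X$ computes a complete consistent extension of Peano arithmetic.

Such an $X$ is said to have *PA degree*. No computable set has PA degree. The halting problem does, and so do some sets that cannot compute the halting problem [14].

## 3. Problem Statement

A labeled MDP $\mathcal M=(S,A,\Delta,R,l)$ has finite state and action sets, transition probabilities $\Delta$, rewards $R:S\to\mathbb Q$, and labels $l:S\to2^{AP}$. All transition probabilities are rational, and an initial state $s_0$ is fixed. Policies may be randomized and history-dependent. Episode $j\ge0$ *succeeds* if the word $l(s_{jT})\cdots l(s_{jT+T})$ is successful. Each episode therefore starts where the previous one ended.

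**Problem 1.** Given $\mathcal M$, $\phi$, and rationals $\alpha,\gamma\in(0,1)$, maximize $\mathbb E^\pi\sum_{t\ge0}\gamma^tR(s_t)$ subject to
$$
\Pr\nolimits^\pi(\text{episode } j \text{ succeeds})\ge\alpha\qquad\text{for all } j\ge0. \tag{1}
$$

A policy or algorithm that satisfies (1) is *feasible*. This is the constraint of [19, Problem 1], with $\alpha=Pr_{des}$. We read its probability as written, without conditioning on the past. We also reveal the model to the agent, which only strengthens an impossibility result.

A *plan* is a deterministic rule that chooses the $T$ actions of one episode from the states seen in that episode. There are finitely many plans.

**Definition 2 (Markov Policy).** A *Markov policy* draws the plan for episode $j$ from a distribution that depends only on $j$ and $s_{jT}$.

Given the past, any policy behaves during an episode as a mixture of plans [16]. Hence, by [11], every policy has the same success probabilities and expected reward as some Markov policy.

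## 4. Proposed Construction

We need a formula whose outcome can be chosen freely in consecutive episodes.

**Assumption 1.** There are letters $o^0,o^1\in2^{AP}$, possibly equal, with the following property. For all $i,i'\in\{0,1\}$ there is a word of length $T+1$ that starts with $o^i$, ends with $o^{i'}$, and is successful if and only if $i'=1$.

The one-step task "be in region $g$ at the end of the episode" satisfies this with $o^0=\emptyset$ and $o^1=\{g\}$. The pickup-and-delivery task of [19] satisfies it with $o^0=o^1=\emptyset$.

**Theorem 1.** *Let Assumption 1 hold, let $\alpha\in(0,1)$ be rational, and let $\psi$ be a partial computable function from $\mathbb N$ to $\{0,1\}$. There are a finite, deterministic, strongly connected labeled MDP, a set $Z$ of its states, and a computable increasing function $j(\cdot)$ such that:*

*(a) a feasible policy exists;*

*(b) under every feasible policy, the bits $\zeta_e=\mathbf 1[s_{j(e)T}\in Z]$ satisfy*
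$$
\Pr(\zeta_e\ne\psi(e))\le2^{-e-8}\qquad\text{whenever } \psi(e) \text{ is defined.}
$$

Thus, with probability above $0.99$, a single trajectory reports every defined value of $\psi$ correctly. The time of each report is fixed in advance, however long the computation of that value takes.

We first force the reports with time-varying linear constraints. We then make the constraints time-invariant, and finally express them through (1).

### 4.1 Forcing Predictions with Two Registers

**Definition 3 (Path).** Given sets $K_0,K_1,\ldots\subseteq[0,1]^d\times[0,1]^d$, a *path* from $x_0$ is an infinite sequence with $(x_n,x_{n+1})\in K_n$ for all $n$. If every $K_n$ equals $P$, we call it a path of $P$.

**Lemma 1.** *For every $\psi$ as in Theorem 1, there is a computable sequence of rational polytopes $K_n\subseteq[0,1]^3\times[0,1]^3$ that has a path from the origin. Every such path $(y_n,\xi_n)$, where $y_n\in[0,1]^2$, satisfies $|\xi_{e+1}-\psi(e)|\le2^{-e-8}$ whenever $\psi(e)$ is defined.*

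The point $y_n$ will encode a guess about which of the first $n$ computations halt, with what outputs, and *in what order*. Because the order is included, everything learned later is a condition on a prefix of the guess. We place the guesses on a parabola so that one linear inequality tests each prefix, even against mixtures. Parabolas are also used to keep configurations in convex position in [22].

*Proof.* **Words.** Let $W_n$ be the finite set of words whose letters are pairs $(e,v)$ with $0\le e<n$ and $v\in\{0,1\}$, with no index $e$ repeated. Write $u\preceq w$ if $u$ is a prefix of $w$. Let $w|_n$ be $w$ with all letters of index at least $n$ deleted. Then $u\preceq w$ implies $u|_n\preceq w|_n$.

Define a log $\Lambda_n\in W_n$ as follows. The word $\Lambda_0$ is empty. To obtain $\Lambda_{n+1}$, append to $\Lambda_n$, in increasing order of $e$, all unlisted pairs $(e,\psi(e))$ for which $e\le n$ and the computation of $\psi(e)$ ends within $n$ steps. Let $\Lambda_\infty$ be the finite or infinite limit.

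**Codes.** We define tolerances $\eta_n$ recursively, starting from $\eta_0=2^{-8}$. Given $\eta_n$, let $\beta\ge2$ be the least integer such that $\mu=2n/(\beta-1)$ satisfies $4\mu^2\le\eta_n$. In particular, $\mu\le1/2$. Identify the letter $(e,v)$ with the digit $2e+v+1\in\{1,\ldots,2n\}$. For $u,w\in W_n$, put
$$
\theta(w)=\sum_{i=1}^{|w|}w_i\beta^{-i},\qquad c_n(w)=\big(\theta(w),\theta(w)^2\big)\in[0,1]^2,
$$
$$
\ell_{n,u}(y)=4\beta^{2|u|}\big(y^{(2)}-2\theta(u)\,y^{(1)}+\theta(u)^2\big).
$$
The function $\ell_{n,u}$ is affine in $y$, and $\ell_{n,u}(c_n(w))=4\beta^{2|u|}(\theta(w)-\theta(u))^2$.

If $u\preceq w$, then $|\theta(w)-\theta(u)|\le\mu\beta^{-|u|}$. Otherwise, the two digit strings, padded with zeros, first differ at some position $i\le|u|$. In that case $|\theta(w)-\theta(u)|\ge(1-\mu)\beta^{-i}\ge\beta^{-|u|}/2$. Hence
$$
0\le\ell_{n,u}(c_n(w))\le\eta_n\ \text{ if } u\preceq w,\qquad \ell_{n,u}(c_n(w))\ge1\ \text{ otherwise.} \tag{2}
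$$
Let $M_n$ be the maximum of $1$ and all the values $\ell_{n,u}(c_n(w))$, and set $\eta_{n+1}=\eta_n/(2M_n)$. Then $\eta_n\le2^{-n-8}$ for all $n$.

**Polytopes.** Let $K_n$ consist of the points $((y,\xi),(y',\xi'))\in[0,1]^6$ such that
$$
(y,y',\xi')\in\operatorname{conv}\Big\{\big(c_n(w|_n),\ c_{n+1}(w),\ \mathbf 1[(n,1)\text{ occurs in }w]\big):\ w\in W_{n+1},\ \Lambda_{n+1}\preceq w\Big\}.
$$
Integer inequalities for $K_n$ can be computed from $n$.

The words $w^n=\Lambda_\infty|_n$ satisfy $\Lambda_n\preceq w^n$ and $w^{n+1}|_n=w^n$. Choosing the generator indexed by $w^{n+1}$ at step $n$ therefore gives a path from the origin.

**Every path predicts $\psi$.** For each $u\in W_{n+1}$, the following inequalities hold on $K_n$:
$$
\ell_{n+1,\Lambda_{n+1}}(y')\le\eta_{n+1}, \tag{3}
$$
$$
\ell_{n,u|_n}(y)\le\eta_n+M_n\,\ell_{n+1,u}(y'), \tag{4}
$$
$$
|\xi'-v|\le\ell_{n+1,u}(y')\qquad\text{if } (n,v) \text{ occurs in } u. \tag{5}
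$$
By convexity, it suffices to check them at the generator indexed by a word $w$. Inequality (3) follows from (2). If $u\preceq w$, then $u|_n\preceq w|_n$, so the left side of (4) is at most $\eta_n$. The left side of (5) is then zero. If $u\not\preceq w$, then $\ell_{n+1,u}(y')\ge1$, which gives both (4) and (5).

Now take any path, and suppose $\psi(e)=v$. Choose $s\ge e+1$ such that $(e,v)$ occurs in $\Lambda_s$, and put $u^n=\Lambda_s|_n$. We claim that
$$
\ell_{n,u^n}(y_n)\le2\eta_n\qquad\text{for } n=s,s-1,\ldots,e+1.
$$
For $n=s$, this follows from (3). If it holds for $n+1$, then (4) bounds the value at $n$ by $\eta_n+2M_n\eta_{n+1}=2\eta_n$. Finally, $(e,v)$ occurs in $u^{e+1}$, so (5) gives $|\xi_{e+1}-v|\le2\eta_{e+1}\le2^{-e-8}$. ∎

### 4.2 Removing the Dependence on Time

The polytopes $K_n$ grow more complicated with $n$, whereas a finite MDP has a fixed description. The next lemma trades this complexity for time. Write $\operatorname{pr}$ for the projection onto the first three coordinates.

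**Lemma 2.** *Let $K_n\subseteq[0,1]^3\times[0,1]^3$ be a computable sequence of rational polytopes. There are a rational polytope $P\subseteq[0,1]^d\times[0,1]^d$, a point $x_0\in\{0,1\}^d$, and computable times $1\le t_1<t_2<\cdots$ with the following property. As $(x_t)$ ranges over the paths of $P$ from $x_0$, the sequence $0,\operatorname{pr}(x_{t_1}),\operatorname{pr}(x_{t_2}),\ldots$ ranges exactly over the paths of $(K_n)$ from the origin.*

*Proof.* See the appendix. ∎

### 4.3 From Polytopes to Episodes

*Proof of Theorem 1.* Apply Lemmas 1 and 2 to obtain $P$, $x_0$ and $(t_n)$. Describe $P$ within the cube by finitely many affine inequalities $f(x,x')\ge0$ with integer coefficients. Let $B=\{0,1\}^d$. Choose $N\ge1$ such that $\alpha N$ is an integer and $0\le\alpha N+f(b,b')\le N$ for every such $f$ and all $b,b'\in B$.

A *test* is a map $F$ from $B\times B$ to subsets of $\mathbb Z_N$. It is *balanced* if all its values have $\alpha N$ elements. Let $F_1,\ldots,F_m$ list all balanced tests, together with one test $F_f$ for each inequality $f$, chosen so that
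$$
|F_f(b,b')|=\alpha N+f(b,b').
$$

**The MDP.** First form a graph with vertices $(k,b,b',\omega)\in\{1,\ldots,m\}\times B\times B\times\mathbb Z_N$ and action set $B\times\mathbb Z_N$. Its transitions are:

- if $k<m$, every action leads to $(k+1,b,b',\omega)$;
- if $k=m$, action $(b'',\omega'')$ leads to $(1,b',b'',\omega'')$.

This graph is strongly connected. The initial vertex is $(m,x_0,x_0,0)$. A vertex is *good* if $\omega\in F_k(b,b')$.

Label good vertices by $o^1$ and the others by $o^0$. Replace each edge by a corridor of $T$ steps that spells the corresponding word of Assumption 1. Inside a corridor, every action moves forward. An episode now succeeds exactly when it ends at a good vertex.

For $t\ge1$, let $(b_t,\omega_t)$ be the action taken at the start of episode $(t-1)m$, and put $b_0=x_0$. Constraint (1) becomes
$$
\Pr\big(\omega_t\in F_k(b_{t-1},b_t)\big)\ge\alpha\qquad\text{for all } t\ge1,\ 1\le k\le m. \tag{6}
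$$

**Feasible policies give paths.** Suppose (6) holds, and fix $t$. The $N$ cyclic shifts of a balanced test are balanced, and every outcome passes exactly $\alpha N$ of them. Their passing probabilities thus have average $\alpha$. By (6), each equals $\alpha$.

Fix $b,b'$ and distinct $\omega,\omega'$. Since $1\le\alpha N\le N-1$, there are two balanced tests that differ only by exchanging $\omega$ for $\omega'$ at $(b,b')$. Subtracting their passing probabilities gives
$$
\Pr(b_{t-1}=b,\ b_t=b',\ \omega_t=\omega)=\Pr(b_{t-1}=b,\ b_t=b',\ \omega_t=\omega').
$$
Thus $\omega_t$ is uniform and independent of $(b_{t-1},b_t)$. With $x_t=\mathbb E b_t$, we obtain
$$
\Pr\big(\omega_t\in F_f(b_{t-1},b_t)\big)=\alpha+f(x_{t-1},x_t)/N. \tag{7}
$$
By (6), the sequence $(x_t)$ is a path of $P$.

**Paths give feasible policies.** Given a path $(x_t)$, draw the coordinates of the $b_t$ as independent bits with means $x_t$, and draw each $\omega_t$ uniformly and independently. Balanced tests pass with probability $\alpha$, and (7) handles the others. Since a path exists, this proves (a).

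For (b), let $Z$ be the set of vertices $(k,b,b',\omega)$ for which the third coordinate of $b'$ is $1$. Put $j(e)=(t_{e+1}-1)m+1$. Under a feasible policy, $\Pr(\zeta_e=1)$ is the third coordinate of $x_{t_{e+1}}$. Lemmas 1 and 2 now give (b). ∎

### 4.4 The Computational Power Needed for Constraint Satisfaction

Fix a rational $\alpha\in(0,1)$ and a formula satisfying Assumption 1. Let $\mathcal M^\star$ be the MDP of Theorem 1 for $\psi=\psi_0$, with any rational rewards. Let $U$ be the event that $\zeta_e=\psi_0(e)$ for all but finitely many $e$ in the domain of $\psi_0$. By the Borel–Cantelli lemma, every feasible policy gives $U$ probability one.

**Theorem 2.** *For every oracle $X$, the following are equivalent.*

*(i) Some $X$-algorithm is feasible on $\mathcal M^\star$.*

*(ii) Some $X$-algorithm on $\mathcal M^\star$ gives $U$ positive probability.*

*(iii) $X$ has PA degree.*

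*(iv) Every instance of Problem 1 that has a feasible policy has a feasible $X$-algorithm.*

*Proof.* We have just shown that (i) implies (ii). Theorem 1(a) shows that (iv) implies (i).

For (ii) $\Rightarrow$ (iii), we use the majority argument of [10, 14]. For some $e_0$, there is positive probability that $\zeta_e=\psi_0(e)$ for all $e\ge e_0$ in the domain. Simulate the algorithm and the MDP together, and store correct values for $e<e_0$ in the program. This gives a machine with oracle $X$ that prints a total extension of $\psi_0$ with positive probability. By the Lebesgue density theorem, fixing a suitable finite prefix of its random bits raises this probability above $2/3$.

Given $e$, run this machine on all finite random strings in parallel. Stop when strings of total measure greater than $1/3$ have produced the same $e$-th bit, and output that bit. The search ends, because the two possible bits together have probability above $2/3$. If $\psi_0(e)$ is defined, the wrong bit has probability below $1/3$. Hence $X$ computes a total extension of $\psi_0$.

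For (iii) $\Rightarrow$ (iv), order the plans. Describe a Markov policy by giving, for each episode, state and plan, the probability of choosing that plan if no earlier plan was chosen. The last plan is the default. Interleave binary expansions of these numbers into one binary sequence.

Each success probability is a rational polynomial in finitely many of these numbers. A violation of (1) is therefore certified by a finite prefix. The feasible sequences form a nonempty $\Pi^0_1$ class, so $X$ computes one of them. An $X$-algorithm executes it exactly by comparing fair random bits with the binary expansions, and each comparison ends with probability one. ∎

One might try to recover a guarantee by asking for feasibility only with high confidence. To model this, give the algorithm a separate infinite random *seed*, which may for instance drive training in a simulator. Each value of the seed determines a randomized policy.

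**Corollary 2.1.** *No algorithm is feasible on $\mathcal M^\star$. The trajectory law of any algorithm has total variation distance one from that of every feasible policy. For any algorithm with a seed, the seeds that yield a feasible policy have probability zero.*

*Proof.* The empty oracle does not have PA degree, so every algorithm gives $U$ probability zero. Feasible policies give it probability one. The last claim follows by Fubini's theorem. ∎

This does not conflict with the guarantee in [19], which assumes a task policy that already meets the threshold from every starting state. When such a policy is available, the obstruction can affect exact optimality instead.

**Corollary 2.2.** *Let Assumption 1 hold, and let $\alpha\in(0,1)$ be rational. There is a finite deterministic MDP in which a stationary policy succeeds surely in every episode, and in which, for every $\gamma\in(0,1)$, Problem 1 has an optimal policy but no algorithm implements one.*

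*Proof.* Before inserting the corridors of $\mathcal M^\star$, add a good vertex $s_+$ and a new action that leads from every vertex to $s_+$. The other actions at $s_+$ lead to the initial vertex. Always taking the new action succeeds surely.

Give reward $0$ at $s_+$ and reward $1$ elsewhere. By Theorem 1(a), the optimal value is $1/(1-\gamma)$. It is attained exactly by the feasible policies that avoid $s_+$ almost surely. An algorithm implementing one would give a feasible algorithm on $\mathcal M^\star$. ∎

## 5. Results for the Remaining Thresholds

We now consider an arbitrary known rational MDP and an arbitrary BTL formula. Its largest sustainable threshold is
$$
\alpha^*=\sup_\pi\ \inf_{j\ge0}\ \Pr\nolimits^\pi(\text{episode } j \text{ succeeds}).
$$

**Theorem 3.** *The supremum $\alpha^*$ is attained and can be computed to any precision. Given rationals $\alpha<\alpha^*$, $\gamma\in(0,1)$ and $\delta>0$, one can compute a finite-memory policy with rational probabilities that satisfies (1) and whose reward is within $\delta$ of the optimum of Problem 1.*

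*Proof.* See the appendix. ∎

The proof uses a policy that follows a finite schedule and then switches to a periodic rule. The switching time is random, so that no single episode bears much of the cost of the change. Together, the theorems give three cases.

**Case 1: $\alpha>\alpha^*$.** No policy is feasible, and a finite linear program certifies this.

**Case 2: $\alpha<\alpha^*$.** A feasible and nearly optimal finite-memory policy can be computed.

**Case 3: $\alpha=\alpha^*$.** A feasible policy exists, and any oracle of PA degree can implement one. On some instances, including $\mathcal M^\star$, no other oracle can.

## 6. Conclusion

Without resets, the existence of a policy that meets a per-episode temporal logic guarantee does not imply the existence of an algorithm that meets it. This holds even in a known, deterministic, strongly connected MDP, and the power needed in the worst case is exactly PA degree. A general learning theorem with an exact guarantee must therefore assume more than feasibility, such as resets, a positive margin, or an implementable safe policy.

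The result concerns exact satisfaction over an infinite horizon. By Theorem 3, an algorithm's shortfall on $\mathcal M^\star$ can be made arbitrarily small. The MDP is also very large, since it contains a universal program. How few states suffice remains open.

## Appendix

### Proof of Lemma 2

**Step 1: Finitely many instructions.** Use data registers $r=(\mathit{new},\mathit{old},\mathit{acc})\in[0,1]^3\times[0,1]^3\times[-7,7]$, initially zero. Each instruction below is a polytope relating $r$ to its next value $r'$. Registers not mentioned keep their values.

- **idle:** $r'=r$.
- **shift:** $\mathit{old}'=\mathit{new}$, $\mathit{acc}'=0$, and $\mathit{new}'\in[0,1]^3$ is arbitrary.
- **add**$_g$, for $g\in\{-1,0,1\}^7$: $\mathit{acc}'=\big(\mathit{acc}+g\cdot(\mathit{old},\mathit{new},1)\big)/2$.
- **check:** $\mathit{acc}\ge0$ and $\mathit{acc}'=0$.

An add instruction always keeps the accumulator in $[-7,7]$. Any $c\in\mathbb Z^7$ can be written as $\sum_{h<H}2^hg_h$ with $g_h\in\{-1,0,1\}^7$. Starting from $\mathit{acc}=0$, the instructions **add**$_{g_0},\ldots,$ **add**$_{g_{H-1}}$ produce $2^{-H}c\cdot(\mathit{old},\mathit{new},1)$. A following **check** thus imposes exactly $c\cdot(\mathit{old},\mathit{new},1)\ge0$.

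For $n=0,1,\ldots$, execute **shift** and then impose each inequality of $K_n$. This is a computable sequence over a finite instruction set. In its infinite executions, the successive values of $\mathit{new}$ are exactly the paths of $(K_n)$ from the origin.

**Step 2: An arithmetic program.** Counter programs simulate Turing machines [21]. So there is a nonhalting counter program, with control states labeled by instructions, whose run spells this sequence with idle instructions inserted.

We use Conway's encoding [8]. Assign distinct primes to the control states and counters, and let $p\ge2$ be their product. Encode a configuration as the prime of its control state times each counter's prime raised to that counter's value. Let $\nu_k$ encode the $k$-th configuration.

The residue of $\nu_k$ modulo $p$ determines the control state and which counters are zero. One program step multiplies $\nu_k$ by a fraction whose denominator divides $p$. Hence there are positive integers $a_i$ and instructions $I_i$, for $i\in\mathbb Z_p$, such that $\nu_k\equiv i\pmod p$ implies
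$$
p\,\nu_{k+1}=a_i\nu_k\quad\text{and}\quad\text{the } k\text{-th instruction is } I_i. \tag{8}
$$
For residues that encode no configuration, take $a_i=p$ and $I_i=$ **idle**.

**Step 3: A clock given by linear constraints.** Put $L=2^p$ and $\rho=16^{-p}$. The clock has variables
$$
u=\big(y,(Y_i),(V_i),(\chi_i)\big)\in[0,1]^{3p+1},\qquad z,v,D\in[0,1],
$$
where $i$ ranges over $\mathbb Z_p$. Define affine maps
$$
\mathsf A(u)=\big(2^py,\ (2^{-a_h}Y_h)_h,\ (16^{-a_h}V_h)_h,\ (\chi_{h-1})_h\big),
$$
$$
\mathsf B_i(u)=\big(2^pY_i,\ (2^{-a_h})_h,\ (16^{-a_h})_h,\ (\mathbf 1[h=1])_h\big).
$$
They are $L$-Lipschitz in the maximum norm, and they map the cube into $[0,L]^{3p+1}$. Impose the following linear constraints, for all $i$:
$$
z\ge2y-1,\qquad \|u'-\mathsf A(u)\|_\infty\le Lz,\qquad \|u'-\mathsf B_i(u)\|_\infty\le L(2-z-\chi_i), \tag{9}
$$
$$
v\le z/2,\qquad v\le V_i+1-\chi_i,\qquad \rho D'=D-z+v. \tag{10}
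$$

The *intended path* spends $\nu_k$ time steps on program step $k$. At the $l$-th of these, for $1\le l\le\nu_k$, its values are
$$
y=2^{-p(\nu_k-l)},\qquad Y_i=2^{-a_il},\qquad V_i=16^{-a_il},\qquad \chi_i=\mathbf 1[l\equiv i \bmod p],
$$
$$
z=\mathbf 1[l=\nu_k],\qquad v=z\rho^{\nu_{k+1}},\qquad D=\rho^{\nu_k-l}.
$$
Call the times with $l=\nu_k$ *ticks*.

At a time that is not a tick, we have $y\le1/2$, $u'=\mathsf A(u)$ and $\rho D'=D$. At a tick with $\nu_k\equiv i$, equation (8) gives $u'=\mathsf B_i(u)$ and $v=V_i=\rho D'\le1/2$, while $D=z=1$. In both cases, the remaining norm constraints have right side at least $L$. The intended path therefore satisfies (9) and (10).

**Step 4: The clock cannot deviate.** The variable $D$ acts as a budget that the intended path uses up exactly. We show that any deviation costs more than it can later save.

Take any path of (9)–(10) with the intended initial point, and mark intended values by a star. Let $\delta_t=\|u_t-u_t^*\|_\infty$, so that $\delta_0=0$. Let $\bar z_t=0$ at ticks and $\bar z_t=z_t$ at all other times.

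At a time that is not a tick, we have $\delta_{t+1}\le L\delta_t+Lz_t$ and $z_t-v_t\ge z_t/2$, while $z_t^*=v_t^*=0$.

At a tick with residue $i$, the constraints give
$$
1-z_t\le2\delta_t,\qquad 1-\chi_{i,t}\le\delta_t,\qquad v_t\le v_t^*+2\delta_t.
$$
In particular, $\delta_{t+1}\le L\delta_t+3L\delta_t$.

Thus, at every time,
$$
\delta_{t+1}\le4L(\delta_t+\bar z_t),\qquad (z_t-v_t)-(z_t^*-v_t^*)\ge\bar z_t/2-4\delta_t. \tag{11}
$$

Since $D_t$ is bounded, the equation in (10) telescopes to $\sum_t\rho^t(z_t-v_t)=D_0$ on both paths. Put $E_1=\sum_t\rho^t\delta_t$ and $E_2=\sum_t\rho^t\bar z_t$, both of which are finite. The second inequality of (11) gives $E_2\le8E_1$. The first then gives
$$
E_1\le4L\rho(E_1+E_2)\le36\cdot8^{-p}E_1\le\tfrac{36}{64}E_1.
$$
Hence $E_1=E_2=0$. It follows that $u_t=u_t^*$ and $z_t=z_t^*$ for all $t$.

**Step 5: The clock drives the data.** Write each instruction as a list of affine inequalities $f(r,r')\ge0$, scaled so that $f\ge-1$ over the whole range of the registers. Add the constraints
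$$
f(r,r')\ge-z\quad\text{for each inequality of }\textbf{idle},
$$
$$
f(r,r')\ge-(2-z-\chi_i)\quad\text{for each } i \text{ and each inequality of } I_i.
$$
By Step 4, these impose **idle** between ticks and the $k$-th instruction at the $k$-th tick. All other added inequalities hold automatically. Let $t_n$ be the time just after the $n$-th **shift**, which is computable from $n$. Rescale $\mathit{acc}$ to $[0,1]$ and list $\mathit{new}$ first. This gives a polytope $P_0$ with the required paths, starting from a rational point $\bar x$.

To start from a vertex of the cube, add one coordinate $h\in[0,1]$. Define $P$ within the cube by $h'=0$ and $(x+h\bar x,x')\in P_0$, and start from $(x,h)=(0,1)$. From time $1$ onward, the paths are unchanged. ∎

### Proof of Theorem 3

We first approximate an arbitrary policy. Policies with a transient phase followed by a recurrent phase are standard for long-run averages [6]. Here we must also control each individual episode.

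**Lemma 3.** *Let a Markov policy $\pi$ succeed with probability at least $\alpha$ in every episode. For all $\eta>0$ and $J\in\mathbb N$, there is a finite-memory policy with rational probabilities that succeeds with probability at least $\alpha-5\eta$ in every episode. Its law on the first $J$ episodes is within $\eta$ of that of $\pi$ in total variation.*

*Proof.* Treat episodes as single steps and plans as actions. Attach to the state the episode number modulo $H=|S|!$, called its *layer*. Let $c(s,a)$ be the success probability of plan $a$ from state $s$.

An *end component* is a set of state-action pairs that is closed under transitions and strongly connected. Maximal end components have disjoint state sets. Under any policy, the pairs visited infinitely often form an end component almost surely [9]. So, under $\pi$, the probability of being in a maximal end component $C$ converges to some $m_C$, and $\sum_Cm_C=1$.

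Each such $C$ has period exactly $H$. Indeed, all its cycles have lengths divisible by $H$. Forgetting the layer projects $C$ onto an end component $C_0$. Every transition of $C_0\times\mathbb Z_H$ lies on a cycle, so this set is a disjoint union of end components. By maximality, $C$ is one of them. A simple cycle of $C_0$ has length dividing $H$, and repeating it gives a cycle of length $H$ in $C$.

Let $q$ be a limit point of the time averages of the state-action laws under $\pi$. Then $q$ is stationary, is supported on the maximal end components, and gives mass $m_C$ to $C$. For each layer $k$,
$$
H\sum_{(s,a)\text{ in layer }k}q(s,a)\,c(s,a)\ge\alpha.
$$

Whenever $m_C>0$, the law $q_C=q|_C/m_C$ is stationary on $C$. Mix it with a small multiple of the stationary law of the uniform policy on $C$. The result is the stationary law of a policy that uses exactly the actions of $C$. That policy is irreducible on $C$, so its stationary law depends continuously on its probabilities. We can therefore choose a rational stationary policy $\sigma$ with the same supports, whose stationary laws $q'_C$ satisfy $H\|q'_C-q_C\|_1\le\eta$. Define $\sigma$ arbitrarily elsewhere.

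Put $v_C(k)=H\sum_{\text{layer }k}q'_C\,c\in[0,1]$. Then $\sum_Cm_Cv_C(k)\ge\alpha-\eta$ for every $k$. By the convergence theorem for irreducible chains of period $H$, there is an $L$ with the following property. If $\sigma$ starts anywhere in such a $C$, then every episode at least $L$ steps later succeeds with probability at least $v_C(k)-\eta$, where $k$ is its layer.

Choose $j_0\ge J$ such that $\sum_C|\Pr^\pi(\text{episode } j \text{ starts in } C)-m_C|\le\eta$ for all $j\ge j_0$. Consider switching from $\pi$ to $\sigma$ at an episode $j_1\ge j_0$. The success probability is at least $\alpha$ before $j_1$, and at least $\alpha-3\eta$ from $j_1+L$ onward.

Now take $j_1=j_0+IL$, where $I$ is uniform on $\{0,\ldots,n-1\}$ and $n\ge1/\eta$. Any given episode lies in $[j_1,j_1+L)$ with probability at most $\eta$. Every episode thus succeeds with probability at least $\alpha-4\eta$.

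Only finitely many decision rules of $\pi$ are used. Replace them by rational rules close enough that the law of the whole trajectory changes by at most $\eta$. ∎

**Computing $\alpha^*$.** Let $\alpha_n$ be the best threshold for the first $n$ episodes. It is the value of a rational linear program in the state-plan probabilities. The Markov policies form a compact product of simplices, on which each success probability is continuous. Hence $\alpha_n$ decreases to $\alpha^*$, and $\alpha^*$ is attained.

A rational finite-memory policy induces a finite Markov chain on episode boundaries, say with $N$ states and transition matrix $Q$. The powers of $Q^{N!}$ converge to a rational matrix that can be found by linear algebra. Their distance from it, in the maximum row-sum norm, is nonincreasing. The infimum of the policy's success probabilities can therefore be computed to any precision. By Lemma 3, these infima have supremum $\alpha^*$. Enumerating the policies gives lower bounds that converge to $\alpha^*$, and the $\alpha_n$ give upper bounds.

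**Computing a nearly optimal policy.** Let $\alpha<\alpha^*$, and let $V$ be the optimum of Problem 1, which is attained by compactness. Mix an optimal policy with a small probability of following a policy that attains $\alpha^*$. The mixture has reward greater than $V-\delta/4$, and the infimum of its success probabilities exceeds $\alpha$.

Apply Lemma 3 to an equivalent Markov policy, with $\eta$ small and $J$ large. This gives a rational finite-memory policy with reward greater than $V-\delta/2$ whose infimum still exceeds $\alpha$.

To find such a policy, let $V_n$ be the optimum of the linear program for the first $n$ episodes, plus the tail bound $\gamma^{nT}\max_s|R(s)|/(1-\gamma)$. Then $V_n\ge V$, and $V_n\to V$ by compactness. Search over $n$, rational finite-memory policies, and precisions. Stop when a policy is certified to have infimum greater than $\alpha$ and reward greater than $V_n-\delta$. The policy constructed above shows that the search ends, and any policy it returns is feasible and within $\delta$ of optimal. ∎
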